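# Potential Bands: A General Characterisation of Autocratic Strategies in Stochastic Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A player in a repeated game can sometimes force a linear relation between the players' expected payoffs, whatever the opponent does. Such *autocratic* strategies let one agent set another's incentives without any agreement. However, in stochastic games, where actions also change the environment, it has not been known which relations can be forced, or how much memory this takes. In this paper we answer both questions for all finite discounted stochastic games. Using the reward canonicalisation behind STARC metrics, we show that a relation can be forced exactly when there is a pair of potential functions that we call a *potential band*, and that one bit of memory is then enough. The existence of a band can be decided by linear programming if the player has no influence on the transitions, but it is NP-complete for games with two states. Finally, for games without discounting, we show that whatever can be forced with finite memory can be forced with two bits. Both memory bounds are optimal.

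## 1 Introduction

An agent that shares an environment with a self-interested opponent would like that opponent's incentives to match its own. Press & Dyson (2012) discovered that this can sometimes be arranged unilaterally. In the iterated prisoner's dilemma, their *zero-determinant* strategies confine the two expected payoffs to a line. If the line has positive slope, then the opponent can only gain by helping. More generally, a strategy that forces a linear relation is called *autocratic* (McAvoy & Hauert, 2016).

Most environments of interest have states, and so we need to know when a *stochastic game* admits an autocratic strategy. One approach is to search among strategies that remember only the last round. However, a failed search says nothing about longer memory. Another is to solve two zero-sum games, and check that the player can push the relevant quantity both above and below its target. This is necessary, but it is not sufficient, since one strategy must meet both bounds at once. A direct search over all strategies is not a finite problem at all.

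In this paper, we treat the question as one about reward equivalence. A fixed strategy leaves the opponent with a Markov decision process (MDP), and the strategy is autocratic when a certain reward in this MDP is equivalent to the zero reward. Skalse et al. (2024) detect such equivalences by *canonicalising* the reward with the value function of a single reference policy. We use their canonicalisation to attach a potential to every history, and then keep only its two extreme values at each state. This gives a finite criterion which is both sound and complete, and which yields an explicit strategy. The criterion also lets us show that no efficient general test exists unless P = NP.

### 1.1 Related Work

For repeated games, which have one state, Ueda (2022) determines when memory-one zero-determinant strategies exist. Dimou & McAvoy (2025) allow arbitrary memory. They show that strategies which interpolate between two mixed actions are universal, and that enforceability can be decided in polynomial time. We show that the first conclusion extends to all discounted stochastic games, and that the second fails with two states unless P = NP.

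McAvoy et al. (2025) construct zero-determinant strategies in stochastic games, and Nakamura & Ueda (2026) study their existence in the periodic prisoner's dilemma. The closest recent work is Ueda (2026), which considers *deterministic* transitions and *pure* strategies. It shows that two-mode feedback strategies are universal in that setting, and describes them with potential functions and energy games. We allow random transitions and randomised strategies. Randomisation changes what can be enforced, even in matching pennies.

In the verification literature, Chen et al. (2012) study how to achieve an exact expected value in *turn-based* stochastic games. For stopping and discounted games, they give a criterion in terms of zero-sum values, and strategies with a small, randomly updated memory. We show that a single simultaneous move makes the problem NP-hard.

Our Theorems 1 and 2 owe the use of two extreme continuation values to these works, and the use of promised values to Abreu et al. (1990). We know of no earlier counterpart to Theorems 3–5. The devices that their proofs borrow are credited where they appear.

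### 1.2 Preliminaries

A *stochastic game* is a tuple $(\mathcal S,\mathcal A,\mathcal B,\tau,\mu_0,R,\gamma)$. Here $\mathcal S$ is a finite set of states, and $\mathcal A$ and $\mathcal B$ are the finite action sets of the *autocrat* and the *opponent*. The transition function is $\tau:\mathcal S\times\mathcal A\times\mathcal B\to\Delta(\mathcal S)$, the initial distribution is $\mu_0$, the reward is $R:\mathcal S\times\mathcal A\times\mathcal B\to\mathbb R$, and $\gamma\in(0,1)$.

The players move simultaneously, after seeing the *history* $h=s_0a_0b_0\dots s_t$. A *strategy* $\sigma$ of the autocrat maps histories to $\Delta(\mathcal A)$, and a *policy* $\pi$ of the opponent maps histories to $\Delta(\mathcal B)$. Let
$$J(\sigma,\pi)=\mathbb E\Big[\sum_{t\ge0}\gamma^tR(s_t,a_t,b_t)\Big].$$
We say that $\sigma$ *enforces* $v$ if $J(\sigma,\pi)=v$ for every $\pi$. If the players have rewards $R_1,R_2$, then the relation $\alpha J_1+\beta J_2=v$ corresponds to $R=\alpha R_1+\beta R_2$. Several opponents can be merged into one, since every joint policy is a mixture of profiles of pure policies.

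An *automaton* has a finite set of *modes*. Its initial mode is drawn given $s_0$, its action is drawn given the state and mode, and its next mode is drawn given the mode and $(s,a,b,s')$. Strategies that remember a bounded number of rounds are automata. When we say that an automaton enforces $v$, we require this even against opponents who see its modes. Every automaton induces an ordinary strategy (Kuhn, 1953), which then also enforces $v$.

## 2 Potential Bands

In this section we derive our criterion, and illustrate it with an example.

### 2.1 A Formal Definition of Potential Bands

Fix a strategy $\sigma$, and let $\pi_0$ be the uniformly random policy. Let $H_\sigma$ be the set of histories with positive probability under $(\sigma,\pi_0)$, and let $V(h)$ be the expected discounted reward from $h$ onwards under this pair. For $h\in H_\sigma$ ending in $s$, define
$$c_\sigma(h,b)=\mathbb E_{a\sim\sigma(h),\,s'\sim\tau(s,a,b)}\big[R(s,a,b)+\gamma V(habs')\big]-V(h).$$
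This is the VAL canonicalisation of Skalse et al. (2024), applied to the opponent's MDP. In a finite MDP, it vanishes exactly when all policies have the same value (their Propositions 2 and 4). The same holds for our MDP, whose states are histories:

**Proposition 1.** *A strategy $\sigma$ enforces a constant if and only if $c_\sigma(h,b)=0$ for all $h\in H_\sigma$ and $b\in\mathcal B$. The constant is then $\mathbb E_{\mu_0}[V(s_0)]$.*

All proofs are in the appendices. Proposition 1 says that an autocratic strategy turns $R$ into pure *potential shaping* (Ng et al., 1999), with a potential that may depend on the entire history. We will replace this potential by two functions of the state.

For $W\subseteq\mathcal S$, let $\mathcal A_W(s)$ be the set of actions $a$ such that $\tau(s,a,b)$ is supported on $W$ for every $b$. Given $\Phi^-,\Phi^+:W\to\mathbb R$ and $x\in\Delta(\mathcal A_W(s))$, write
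$$Q^\pm(s,x,b)=\mathbb E_{a\sim x,\,s'\sim\tau(s,a,b)}\big[R(s,a,b)+\gamma\Phi^\pm(s')\big].$$

**Definition 1.** A *potential band* consists of a set $W\supseteq\operatorname{supp}\mu_0$ and functions $\Phi^-\le\Phi^+$ on $W$, such that for each $s\in W$ and $e\in\{-,+\}$ there is an $x^e_s\in\Delta(\mathcal A_W(s))$ with
$$Q^-(s,x^e_s,b)\ \le\ \Phi^e(s)\ \le\ Q^+(s,x^e_s,b)\qquad\text{for all }b\in\mathcal B.\tag{1}$$
The band *contains* $v$ if $\mathbb E_{\mu_0}[\Phi^-]\le v\le\mathbb E_{\mu_0}[\Phi^+]$.

We can think of $\Phi^-(s)$ and $\Phi^+(s)$ as a low and a high promise about future reward. Condition (1) says that each promise has a mixed action under which any move of the opponent can be offset by the choice of the next promise.

### 2.2 An Example

Consider one state, with $\mathcal A=\mathcal B=\{-1,1\}$ and $R(a,b)=2a+b$. If $\gamma\ge1/2$, then $\Phi^\pm=\pm1/\gamma$ is a band, where $x^\pm$ has mean $\pm1/(2\gamma)$. Note that no one-mode automaton enforces anything in this game.

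Conversely, (1) implies $(1-\gamma)\Phi^+\le1$, $(1-\gamma)\Phi^-\ge-1$, and $\gamma(\Phi^+-\Phi^-)\ge2$. There is therefore no band when $\gamma<1/2$, even though the autocrat can guarantee a positive return and can also guarantee a negative one.

## 3 Theoretical Results

We first show that bands are *sound*, in the sense that they always yield a strategy:

**Theorem 1.** *If a potential band contains $v$, then an automaton with two modes enforces $v$. Its next mode is drawn given only the current state, the current mode, and the opponent's action.*

Bands are also *complete*, in the sense that they miss nothing:

**Theorem 2.** *If any strategy enforces $v$, then some potential band contains $v$.*

Together, these results characterise the enforceable relations in every finite discounted stochastic game. They also show that one bit of memory is as powerful as the full history. By Section 2.2, this bit cannot be removed.

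One might hope to align incentives in more games by giving up linearity. Say that $\sigma$ *aligns* $R_1$ and $R_2$ if $J_1(\sigma,\cdot)$ and $J_2(\sigma,\cdot)$ order the opponent's policies in the same way. This is the notion of equivalence that STARC metrics measure, and it offers nothing further:

**Corollary 1.** *Some strategy aligns $R_1$ and $R_2$ if and only if $R_1-\chi R_2$ has a potential band for some $\chi>0$.*

We next ask how hard it is to find a band. Let ENFORCE be the problem of deciding, for a game with rational data and a rational $v$, whether some strategy enforces $v$.

**Proposition 2.** *ENFORCE is in $\exists\mathbb R$, and hence in PSPACE. It is in P for games where $\tau$ does not depend on the autocrat's action. It is in NP for any fixed number of states.*

The polynomial case includes repeated games, periodic and other exogenous environments, and environments controlled by the opponent. However, a very small amount of control over the transitions makes the problem hard:

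**Theorem 3.** *For every fixed rational $\gamma\in(0,1)$ and every fixed $k\ge2$, ENFORCE is NP-complete for games with $k$ states. It is NP-hard for deterministic games with two states, one of which is absorbing.*

In other words, it is enough that the players' actions can end a repeated game. The proof also shows that it is NP-hard to decide whether *any* constant is enforceable, within any class of strategies that includes the one-mode automata. Restricting attention to memory-one strategies therefore does not help.

Theorem 3 uses many actions. We can instead use many states:

**Theorem 4.** *For every fixed rational $\gamma\in(0,1)$, ENFORCE is NP-hard for deterministic games in which each player has two actions, and in which there is only one state where both players' actions matter.*

Without that one state, the game would be turn-based, and the criterion of Chen et al. (2012) would apply.

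## 4 Games Without Discounting

Let $\bar R_T=\frac1T\sum_{t<T}R(s_t,a_t,b_t)$. A strategy or automaton enforces $v$ *on average* if $\mathbb E[\bar R_T]\to v$ against every opponent. This is the setting of Press & Dyson (2012). Here the autocrat may have to remember both a long-run target and a short-run debt, and each costs one bit:

**Theorem 5.** *If some automaton enforces $v$ on average, then so does an automaton with four modes. There is a game where four modes are necessary.*

We can also ask for more. A strategy enforces $v$ *pathwise* if $\bar R_T\to v$ almost surely against every opponent. Call $W$ *safe* if $\mathcal A_W(s)\ne\emptyset$ for all $s\in W$. For such $W$, consider the zero-sum game in which the autocrat is restricted to $\mathcal A_W$. Let $\mathrm{val}^+_W(s)$ be its long-run average value when the autocrat maximises, and $\mathrm{val}^-_W(s)$ its value when the autocrat minimises.

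**Proposition 3.** *Some strategy enforces $v$ pathwise if and only if there is a safe $W\supseteq\operatorname{supp}\mu_0$ such that $\mathrm{val}^-_W(s)\le v\le\mathrm{val}^+_W(s)$ for all $s\in W$. If $\mathrm{val}^\pm_{\mathcal S}$ do not depend on the state, then both pathwise and average enforceability are equivalent to $\mathrm{val}^-_{\mathcal S}\le v\le\mathrm{val}^+_{\mathcal S}$.*

The "if" direction is a form of approachability (Blackwell, 1956; Shimkin & Shwartz, 1993; Milman, 2006). Unlike in the discounted case, infinite memory can now be necessary. We give an example in Appendix A.

## 5 Discussion

We have determined which linear relations a player can enforce in a finite discounted stochastic game. The strategies that are needed are no more elaborate than in repeated games, but finding them is NP-hard as soon as there are two states. Sufficient conditions and tractable special cases are therefore the most that efficient methods can offer, unless P = NP.

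Several questions remain. First, when the number of states is unbounded, we only place ENFORCE between NP-hardness and $\exists\mathbb R$. Second, one undiscounted case is not covered by our results: enforcement on average, with infinite memory, in games whose zero-sum values depend on the state. Finally, our automata preserve the enforced relation, but need not preserve the range of payoffs available along it. It would be useful to know how much memory is needed to also make the opponent's best response as good as possible for the autocrat.

## A Proofs of Miscellaneous Claims

**Proof of Proposition 1.** Under any $\pi$, only histories in $H_\sigma$ occur. Since $V$ is bounded, telescoping gives
$$J(\sigma,\pi)=\mathbb E_{\mu_0}[V(s_0)]+\mathbb E\Big[\sum_t\gamma^tc_\sigma(h_t,b_t)\Big].$$
This proves the "if" direction. For the converse, fix $b$ and a history $h\in H_\sigma$ with $t$ completed rounds. Let $\pi$ play $b$ at $h$, and agree with $\pi_0$ elsewhere. Then $J(\sigma,\pi)-J(\sigma,\pi_0)=\gamma^t\,\mathbb P(h)\,c_\sigma(h,b)$, where $\mathbb P(h)>0$. Hence $c_\sigma(h,b)=0$. ∎

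**Proof of Corollary 1.** If $R_1-\chi R_2$ has a band, then Theorem 1 gives a strategy under which $J_1-\chi J_2$ is constant, and this strategy aligns the rewards.

Conversely, suppose $\sigma$ aligns them. The set of pairs $(J_1(\sigma,\pi),J_2(\sigma,\pi))$ is convex, because a mixture of two policies is equivalent to a policy. Any two of its points are strictly ordered in the same way in both coordinates. It therefore has empty interior, and lies on a line of positive slope. Thus $J_1-\chi J_2$ is constant for some $\chi>0$, and Theorem 2 applies. ∎

**Proof of Proposition 2.** By Theorems 1 and 2, we must decide whether a band contains $v$. With indicator variables for $W$, this is an existential sentence over the reals of polynomial size. Such sentences can be decided in PSPACE (Canny, 1988).

Suppose $\tau$ does not depend on $a$. Then $W$ must contain all reachable states, and any band can be restricted to those states. With this $W$ fixed, (1) is jointly linear in $\Phi^\pm$ and the $x^e_s$, so we have a linear program.

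Now suppose $|\mathcal S|$ is fixed, and guess $W$. Given $\Phi^\pm$, the admissible $x^e_s$ form a polytope, whose constraints have coefficients affine in $\Phi^\pm$. If it is non-empty, then it has a vertex. For each $(s,e)$, guess $|\mathcal A_W(s)|$ linearly independent constraints that are tight at this vertex. Cramer's rule expresses $x^e_s$ through determinants, which are polynomials of degree at most $|\mathcal A|$ in at most $2|\mathcal S|$ variables. These can be computed in polynomial time by interpolation.

Require each denominator to be non-zero, substitute into the remaining constraints, and multiply by the squared denominators. This gives a polynomial system in a fixed number of variables, whose feasibility can be decided in polynomial time (Renegar, 1992). ∎

**Proof of Proposition 3.** We use the theorem of Mertens & Neyman (1981). In a finite zero-sum stochastic game, the values of the $T$-round average games converge. Moreover, for every $\epsilon>0$, each player has one strategy that guarantees the limit up to $\epsilon$ in expectation, for all large $T$.

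Suppose $\sigma$ enforces $v$ pathwise, and let $W$ be the set of final states of histories in $H_\sigma$. On $H_\sigma$, the strategy only uses actions in $\mathcal A_W$, so $W$ is safe. Let $h\in H_\sigma$ end in $s$. The opponent can reach $h$ with positive probability and then switch to any policy, so the continuation of $\sigma$ after $h$ also enforces $v$ pathwise. By bounded convergence, it does so on average. If $\mathrm{val}^+_W(s)<v$ or $\mathrm{val}^-_W(s)>v$, then the opponent's Mertens–Neyman strategy contradicts this.

Conversely, let $W$ be as stated. After translating and scaling $R$, assume $v=0$ and $|R|\le1$. There are non-negative $\delta_k\to0$ such that, from any state in $W$ and using only $\mathcal A_W$, the autocrat can make the expected total over $k$ rounds at least $-k\delta_k$, and can alternatively make it at most $k\delta_k$.

Play in blocks of lengths $1,2,3,\dots$, and let $Z_k$ be the total reward after $k$ blocks. Use the first option in block $k$ if $Z_{k-1}<0$, and the second otherwise. Let $N_k$ be the martingale obtained by subtracting from each block total its conditional expectation. Its $k$th increment is at most $2k$ in absolute value. Azuma's inequality and the Borel–Cantelli lemma therefore give $\max_{j\le k}|N_j|=o(k^2)$ almost surely.

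If $Z_k>0$, let $j<k$ be the last index with $Z_j\le0$. Then $Z_{j+1}\le k$, and blocks $j+2,\dots,k$ use the second option. Hence
$$Z_k\le k+\sum_{i\le k}i\delta_i+2\max_{i\le k}|N_i|=o(k^2).$$
The lower bound is symmetric. Since $k$ blocks last $k(k+1)/2$ rounds, and the next block has length $k+1$, we get $\bar R_T\to0$ almost surely.

For the last claim, take $W=\mathcal S$. The stated inequalities imply pathwise enforceability, which implies average enforceability. The latter implies the inequalities, again by the Mertens–Neyman theorem. ∎

**Infinite memory can be necessary.** We use a standard game (see Chatterjee & Ibsen-Jensen, 2015). In the initial state, both players choose from $\{0,1\}$. The pair $(0,0)$ has reward 1, and all other pairs have reward 0. The pair $(1,1)$ leads to an absorbing state with reward 1, and otherwise the state is unchanged.

If the autocrat plays 1 with probability $\epsilon$ in every round, then the opponent plays 1 at most $1/\epsilon$ times in expectation before absorption. Hence $\mathrm{val}^+_{\mathcal S}=1\ge\mathrm{val}^-_{\mathcal S}$ in both states, and 1 is enforceable pathwise. Against an automaton, let the opponent play 1 exactly when the current mode plays 0 for sure. The game is then never absorbed, and the expected reward in each round is bounded away from 1. So no automaton enforces 1 on average.

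## B Main Proofs

### B.1 Soundness

**Proof of Theorem 1.** By (1), there are numbers $\theta(s,e,b)\in[0,1]$ with
$$\theta(s,e,b)\,Q^+(s,x^e_s,b)+(1-\theta(s,e,b))\,Q^-(s,x^e_s,b)=\Phi^e(s).$$
Let the modes be $-$ and $+$. Draw the initial mode $e_0$ independently of $s_0$, so that $\mathbb E[\Phi^{e_0}(s_0)]=v$. In state $s$ and mode $e$, play $x^e_s$. After seeing $b$, move to mode $+$ with probability $\theta(s,e,b)$, using fresh randomness.

The play never leaves $W$. Conditionally on the whole past, including the modes, and on $b_t$, we have
$$\mathbb E\big[R(s_t,a_t,b_t)+\gamma\Phi^{e_{t+1}}(s_{t+1})\big]=\Phi^{e_t}(s_t).$$
Take expectations, multiply by $\gamma^t$, and sum over $t$. This gives $J=\mathbb E[\Phi^{e_0}(s_0)]=v$. ∎

### B.2 Completeness

**Proof of Theorem 2.** Suppose $\sigma$ enforces $v$. Let $W$ be the set of final states of histories in $H_\sigma$. Let $\Phi^-(s)$ and $\Phi^+(s)$ be the infimum and supremum of $V(h)$ over those $h\in H_\sigma$ that end in $s$. These are finite, because $V$ is bounded.

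Take such an $h$. If $a\in\operatorname{supp}\sigma(h)$, $b\in\mathcal B$, and $s'\in\operatorname{supp}\tau(s,a,b)$, then $habs'\in H_\sigma$. Hence $\sigma(h)\in\Delta(\mathcal A_W(s))$, and $\Phi^-(s')\le V(habs')\le\Phi^+(s')$. Proposition 1 now gives
$$Q^-(s,\sigma(h),b)\le V(h)\le Q^+(s,\sigma(h),b)\qquad\text{for all }b.$$
Choose a sequence of such histories along which $V(h)\to\Phi^e(s)$. By compactness, we may assume that $\sigma(h)$ converges to some $x^e_s\in\Delta(\mathcal A_W(s))$. In the limit we obtain (1). Finally, the band contains $v=\mathbb E_{\mu_0}[V(s_0)]$. ∎

### B.3 Hardness

Both reductions start from a 3-CNF formula $F$ in the variables $z_1,\dots,z_n$. Both use an absorbing state $\bot$ with reward 0. If $\bot\in W$, then (1) gives $\Phi^+(\bot)\le0\le\Phi^-(\bot)$, so both potentials vanish there. We also set them to zero in the bands we construct.

Let $\epsilon_k=2^{1-k}$ and $\eta=2^{-n-1}$. For $w\in\mathbb R^n$, set $w_{n+1}=\eta$, and define the *slack* of each literal by
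$$\lambda(z_k)=w_k-w_{k+1},\qquad\lambda(\neg z_k)=\epsilon_k-w_k-w_{k+1}.$$

**Lemma 1.** *For every truth assignment there is a $w$ with $\eta\le w_1\le1$, such that false literals have slack $0$ and true literals have slack at least $2\eta$.*

*Proof.* For $k=n,\dots,1$, let $w_k=\epsilon_k-w_{k+1}$ if $z_k$ is true, and $w_k=w_{k+1}$ otherwise. Since $\epsilon_{n+1}=2\eta$, downward induction gives $\eta\le w_k\le\epsilon_k-\eta$. The false literal has slack 0, and the true literal has slack $\epsilon_k-2w_{k+1}\ge2\eta$. ∎

The first reduction uses a single non-convex constraint to force a point to a vertex of a deformed cube. This idea is due to Pardalos & Vavasis (1991), and a telescoping identity like (2) appears in Gärtner et al. (2013).

**Proof of Theorem 3.** Membership in NP is part of Proposition 2. Since we can add unreachable states, it is enough to prove hardness for $k=2$.

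Let $\Omega$ be the polytope of all $w$ for which every slack is non-negative, and the slacks in each clause sum to at least $2\eta$. On $\Omega$ we have $\eta\le w_k\le1$ for all $k$. Define the affine function $\Lambda(w)=\eta^2+\sum_{k=1}^n\epsilon_k(w_k-w_{k+1})$. Then
$$\sum_{k=1}^n\lambda(z_k)\lambda(\neg z_k)=\sum_{k=1}^n\big[\epsilon_k(w_k-w_{k+1})-w_k^2+w_{k+1}^2\big]=\Lambda(w)-w_1^2.\tag{2}$$
If $F$ is satisfiable, then Lemma 1 gives a $w\in\Omega$ with $\Lambda(w)=w_1^2$. Conversely, suppose $w\in\Omega$ and $\Lambda(w)\le w_1^2$. By (2), at most one literal of each variable has positive slack. Every clause contains a literal with positive slack, so $F$ is satisfiable.

We next identify $\Omega$ with a set of mixed actions. Introduce a non-negative surplus variable for each inequality that defines $\Omega$. Together with $w_1,\dots,w_n$, this gives $N$ non-negative coordinates, each at most 3 on $\Omega$. Add one more non-negative coordinate to make their sum $K=3N$, and divide by $K$. Let $\mathcal A_0$ be the set of coordinates, where $a_1$ is the coordinate of $w_1$. On $\Delta(\mathcal A_0)$, every affine function can be written as a linear function. We thus obtain rational linear functions $C_1,\dots,C_r$ and $w(\cdot)$ such that
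$$\Omega=\{w(x):x\in\Delta(\mathcal A_0),\ C_1(x)=\dots=C_r(x)=0\},\qquad w_1(x)=K\,x(a_1).$$

The game has states $s$ and $\bot$, and starts in $s$. The autocrat's actions are $\mathcal A_0\cup\{\mathrm{quit}\}$. Quitting always gives reward 0 and leads to $\bot$. The other rewards are specified by their expectations under $x\in\Delta(\mathcal A_0)$, which are linear in $x$:

| Opponent's action | Expected reward | Next state |
|---|---|---|
| $b_0$ | $w_1(x)$ | $\bot$ |
| $b_j$, for $1\le j\le r$ | $w_1(x)+C_j(x)$ | $\bot$ |
| $b_*$ | $w_1(x)-\frac\gamma K\Lambda(w(x))$ | $s$ if $a=a_1$, and otherwise $\bot$ |

Writing $w=w(x)$, we have
$$Q^\pm(s,x,b_*)=w_1+\tfrac\gamma K\big(w_1\Phi^\pm(s)-\Lambda(w)\big).\tag{3}$$
We claim that a band contains $\eta$ if and only if $F$ is satisfiable.

Suppose $F$ is satisfiable. Choose $x$ with all $C_j(x)=0$ and $\Lambda(w)=w_1^2$. Let $\Phi^+(s)=w_1$ with $x^+_s=x$, and let $\Phi^-(s)=0$ with $x^-_s=\mathrm{quit}$. By the table and (3), this is a band. It contains $\eta$, since $0\le\eta\le w_1$.

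Now suppose a band contains $\eta$, so that $\Phi^+(s)>0$. The action $b_0$ forces $\bot\in W$. Write $x^+_s=\theta x+(1-\theta)\,\mathrm{quit}$, where $x\in\Delta(\mathcal A_0)$. Condition (1) for $b_0$ gives $\Phi^+(s)=\theta w_1$, so $\theta>0$. For $b_j$, it then gives $C_j(x)=0$, so $w\in\Omega$. For $b_*$, it gives
$$\Lambda(w)\le w_1\Phi^+(s)=\theta w_1^2\le w_1^2.$$
Hence $F$ is satisfiable. Theorems 1 and 2 complete the reduction. ∎

If we delete the action quit, then the last paragraph, with $\theta=1$, shows that the existence of any band implies that $F$ is satisfiable. Conversely, a satisfying assignment gives a band with $\Phi^-(s)=\Phi^+(s)=w_1$ and $x^-_s=x^+_s$, so one mode suffices. This proves the remark after Theorem 3.

The second reduction hides the formula in a monotone function of one variable. Etessami et al. (2020) use this idea to show that least fixed points are hard to compute. Here the function must also be built from the operations that a turn-based game provides.

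**Proof of Theorem 4.** We first build a circuit with the two inputs $p_1=2t$ and $q_1=0$, where $t\in[0,1]$. Each gate is the minimum or maximum of $f_1+d_1$ and $f_2+d_2$, where $f_1,f_2$ are earlier gates or inputs, and $|d_1|,|d_2|\le1$. Let
$$p_{k+1}=\min(p_k,\ q_k+\epsilon_k),\qquad q_{k+1}=\max(q_k,\ p_k-\epsilon_k).$$
By induction, $p_k=t+y_k$ and $q_k=t-y_k$, where $y_1=t$ and $y_{k+1}=\min(y_k,\epsilon_k-y_k)$. Give the literals the values
$$[z_k]=p_k-\epsilon_k/2-\eta,\qquad[\neg z_k]=q_k+\epsilon_k/2-\eta.$$
The output $G(t)$ is the minimum, over all clauses, of the largest value of a literal in the clause.

We claim that $F$ is satisfiable if and only if $G(t)\ge t$ for some $t\in[0,1]$. Since $[z_k]+[\neg z_k]=2t-2\eta$, at most one literal of each variable has value at least $t$. This proves the "if" direction. For the converse, take $w$ from Lemma 1 for a satisfying assignment, and let $t=w_1$. For each variable, one slack is zero and the other is positive, so $w_{k+1}=\min(w_k,\epsilon_k-w_k)$ and $y_k=w_k$. Moreover, $w_k-\epsilon_k/2=(\lambda(z_k)-\lambda(\neg z_k))/2$. Every true literal therefore has value at least $t$, which proves the claim.

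Discard unused gates and insert copy gates, so that the inputs have level 0, each gate at level $\ell$ has its arguments at level $\ell-1$, and $G$ has the highest level $D$. The size remains polynomial. Note that $f(t)\ge-\ell$ for every $f$ at level $\ell$.

The game has a state for each gate and input, together with $\bot$, a state $o$, and an initial state $s_0$:

- At a gate of level $\ell$, one player picks $j\in\{1,2\}$. The reward is $\gamma^\ell d_j$, and the next state is $f_j$. The autocrat picks at maximum gates, and the opponent at minimum gates.
- At either input, the autocrat may take reward $-2D$ and move to $\bot$. Its other action has reward 0, and leads from $p_1$ to $o$ and from $q_1$ to $\bot$.
- At $o$, the autocrat picks $a\in\{0,1\}$, while the opponent either *stops* or *challenges*. Stopping gives reward $2a/\gamma$ and leads to $\bot$. Challenging gives reward $2a/\gamma-\gamma^{D+1}a$ and leads to $G$.
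- At $s_0$, the autocrat picks reward $0$ or $-2$, and the next state is $o$.

All rewards have polynomial bit length. We show that a band contains 0 if and only if $F$ is satisfiable.

Suppose there is a band. Then $s_0,o,\bot,G\in W$. Let $t$ be the probability of $a=1$ under $x^+_o$. Condition (1) for stopping gives $\Phi^+(o)=2t/\gamma$. For challenging, it then gives $\Phi^+(G)\ge\gamma^Dt$.

On the other hand, $\Phi^+(f)\le\gamma^\ell f(t)$ for every $f\in W$ at level $\ell$. For the inputs, this follows from (1) and $\gamma\Phi^+(o)=2t$. For a gate, (1) gives
$$f_j\in W\quad\text{and}\quad\Phi^+(f)\le\gamma^\ell d_j+\gamma\Phi^+(f_j),$$
for some $j$ at a maximum gate, and for both $j$ at a minimum gate. The bound follows by induction on $\ell$. Thus $G(t)\ge t$, and $F$ is satisfiable.

Conversely, suppose $G(t)\ge t$. Let $W=\mathcal S$, $\Phi^\pm(s_0)=0$, and $\Phi^\pm(o)=2t/\gamma$. For $f$ at level $\ell$, let
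$$\Phi^-(f)=\gamma^\ell(\ell-2D),\qquad\Phi^+(f)=\gamma^\ell f(t).$$
Then $\Phi^-\le\Phi^+$, since $\ell-2D\le-\ell$. It remains to check (1).

At a gate, both choices have $Q^-\le\Phi^-(f)$, since $d_j\le1$. We also have $Q^+\ge\Phi^+(f)$ for both choices at a minimum gate, and for a maximising choice at a maximum gate. At an input, the two actions deliver exactly $\Phi^-$ and $\Phi^+$. At $s_0$, the autocrat takes reward $-2$ with probability $t$, which gives $Q^\pm=0$. At $o$, it plays $a=1$ with probability $t$. Stopping gives $Q^\pm=2t/\gamma$, and challenging gives
$$Q^-=2t/\gamma-\gamma^{D+1}(t+D)\ \le\ 2t/\gamma\ \le\ 2t/\gamma+\gamma^{D+1}(G(t)-t)=Q^+.$$
We therefore have a band that contains 0. ∎

### B.4 Memory Without Discounting

An automaton leaves the opponent with a finite MDP, whose *nodes* $u$ are pairs of a state and a mode. Given the current node $u$ and action $b$, the expected reward $r(u,b)$ and the law of the next node do not depend on the earlier history. For a function $f$ on nodes, let $Pf(u,b)$ be the expectation of $f$ at the next node. A set of nodes is *closed* if no action can leave it.

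We first need an undiscounted version of Proposition 1. It says that the reward is a long-run target $g$ plus potential shaping, except at moves that use up a bounded resource $\rho$.

**Lemma 2.** *An automaton enforces $v$ on average if and only if there are functions $g,\rho,\Phi$ on a closed set of nodes containing the initial nodes, such that $\mathbb E[g(u_0)]=v$, and for all $(u,b)$:*

1. $Pg(u,b)=g(u)$;
2. $P\rho(u,b)\le\rho(u)$;
3. *if $P\rho(u,b)=\rho(u)$, then $r(u,b)=g(u)+\Phi(u)-P\Phi(u,b)$.*

*In that case, the expected average reward from $u$ tends to $g(u)$ under every policy.*

*Proof.* Suppose the functions exist. Wherever condition 2 is strict, its gap is at least some fixed $\delta>0$. The expected number of such moves is therefore at most $(\max\rho-\min\rho)/\delta$. By conditions 1 and 3, the expected total reward over $T$ rounds from $u$ is $Tg(u)+O(1)$. This proves the "if" direction and the last claim.

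Conversely, suppose the automaton enforces $v$, and take the set of reachable nodes. Let $g(u)$ be the limiting expected average from $u$ under the uniform policy, so that $\mathbb E[g(u_0)]=v$. Consider any policy whose expected average from $u$ has a limit $g'$. The opponent can play uniformly, and switch to that policy after one fixed history $h$ that ends in $u$ and has positive probability. This changes the overall limit by $\mathbb P(h)(g'-g(u))$, so $g'=g(u)$. Applying this to the policy that plays $b$ once, and then plays uniformly, gives condition 1.

Let $L$ be the matrix given by $(Lf)(u,b)=f(u)-Pf(u,b)$. Call a vector $y\ge0$ with $y^\top L=0$ a *flow*. After normalisation, a non-zero flow is a stationary distribution of node–action pairs for a stationary policy with $\pi(b\mid u)\propto y(u,b)$. By the previous paragraph, this policy has limiting average $g(u)$ from each $u$. Hence $y^\top(r-g)=0$ for every flow, where we regard $g$ as a function of pairs.

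Let $E$ be the union of the supports of all flows. Some flow is positive on all of $E$, so the flows span the space of all vectors $y$ that are supported on $E$ and satisfy $y^\top L=0$. Since $r-g$ is orthogonal to this space, there is a $\Phi$ with $r-g=L\Phi$ on $E$.

Finally, let $\mathbf 1_{E^c}$ be the indicator of the pairs outside $E$. No flow has $y^\top\mathbf 1_{E^c}>0$, so Farkas' lemma gives a $\rho$ with $L\rho\ge\mathbf 1_{E^c}$. Condition 2 holds, and equality in it is only possible on $E$. This gives condition 3. ∎

**Proof of Theorem 5.** Take $g,\rho,\Phi$ from Lemma 2. At each state, consider the class of nodes where $g$ is largest, and the class where $g$ is smallest. These classes are either equal or disjoint. In each class, consider the nodes that minimise $\rho$. Among those, *keep* one node that maximises $\Phi$ and one that minimises $\Phi$. This keeps at most four nodes per state.

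We redirect each node $u$ to a random kept node at the same state, as follows.

(a) If $u$ is in neither class, then mix one kept node from each class so that the mean of $g$ is $g(u)$.

(b) If $u$ is in a class but does not minimise $\rho$ there, then move to a kept node of that class. This preserves $g$ and strictly lowers $\rho$.

(c) Otherwise, mix the kept nodes of its class so that the mean of $\Phi$ is $\Phi(u)$. This preserves $g$ and $\rho$.

The new automaton behaves like the old one, except that it redirects its node at the start and after every round. It needs only four modes, which label the kept nodes at the current state. Let $P'$ be its transition operator. We check Lemma 2 for $g$, $\Phi$, and $\rho'=\rho-Cg^2$, where $C$ is a large constant.

Redirection preserves the mean of $g$. This gives condition 1, and also $\mathbb E[g(u_0)]=v$. Now fix a kept node $u$ and an action $b$, and let $\nu$ be the variance of $g$ at the next node under $P'$. Then
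$$P'\rho'(u,b)-\rho'(u)=P'\rho(u,b)-\rho(u)-C\nu.$$
There are finitely many pairs, so we can choose $C$ to make this negative whenever $\nu>0$.

If $\nu=0$, then no old successor of $(u,b)$ is of type (a). Hence $P'\rho(u,b)\le P\rho(u,b)\le\rho(u)$, which gives condition 2. If both inequalities are equalities, then every old successor is of type (c), so $P'\Phi(u,b)=P\Phi(u,b)$. Condition 3 then follows from condition 3 for the old automaton. Thus four modes suffice.

For the lower bound, let $s$ be the state of Section 2.2. Add an initial state where the opponent picks $b_0\in\{-1,1\}$. With probability $1/2$, the game then moves to an absorbing state with constant reward $b_0$. Otherwise, it moves to $s$.

The autocrat can enforce 0 by remembering $b_0$ and $b_{t-1}$, and playing at $s$ with mean action $-(b_0+b_{t-1})/2$. Given the opponent's actions, the expected reward at $s$ is $-b_0+b_t-b_{t-1}$, whose average tends to $-b_0$.

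Now take any automaton that enforces 0, with $g$ as in Lemma 2. At the absorbing states, $g$ equals the reward. Condition 1 at an initial node, for both values of $b_0$, shows that $g$ is not constant on the nodes at $s$. The nodes at $s$ that maximise $g$, and those that minimise $g$, are therefore disjoint sets. Both sets are closed, by condition 1.

If either set were a single node $u$, then conditions 2 and 3 would give $r(u,1)=g(u)=r(u,-1)$. This is impossible, since $r(u,1)-r(u,-1)=2$. Each set thus has at least two nodes, and so the automaton has at least four modes. ∎
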